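# Online Robust Regression with Changing Coefficients from Small Gaussian Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online robust regression methods that combine mini-batch estimates need each mini-batch to determine all $p$ coefficients, and their guarantees treat the coefficients as fixed. We show that the batch size can depend on the rate of change instead of the dimension. The covariates are standard Gaussian, only responses are corrupted, the coefficients lie in $[-R,R]$, and the dense noise has level at most $\sigma$. Suppose that, for every $\ell$, the last $\ell$ of the $m$ mini-batches contain at most $k\ell$ coordinate changes and at most $(1/2-\epsilon)\ell$ arbitrarily corrupted mini-batches. Given $k,\epsilon,R,\sigma$, a deterministic polynomial-time algorithm recovers the current coefficients with error $O_\epsilon(\sigma\sqrt m)$ from mini-batches of size $O_\epsilon(k\log^7(3pmR/\sigma))$. With high probability this holds for all such streams simultaneously. For this uniform guarantee with small mini-batches, the threshold $1/2$ is optimal. The batch size is optimal up to logarithmic factors, and at that batch size so is the error when $m\le p/k$. If the adversary cannot see future covariates, $\sqrt m$ improves to $m^\alpha$ for any fixed $\alpha>0$.

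## I. Introduction

Streams of prices or sensor readings rarely follow one fixed model, and their errors tend to come in bursts. Zhang, Zhao, Boedihardjo and Lu [1] studied regression on a stream of mini-batches in which an adversary spreads response corruption unevenly. Their algorithms fit each mini-batch and combine the fits by a majority rule. The online version is intended to follow coefficients that vary in time. Its analysis, however, concerns a fixed coefficient vector and needs a batch size $n$ at least the dimension $p$.

We ask whether a dense vector that changes in about $k$ coordinates per step can be tracked from about $k$ samples per step, under the same kind of corruption. There are three obstacles.

1. **A small mini-batch cannot be checked alone.** When $n<p$, every response vector is fitted exactly by some coefficient vector.
2. **A burst destroys the reference point.** After more than $n/k$ corrupted mini-batches, no single mini-batch determines the missed changes. Later mini-batches must be pooled, while the coefficients keep moving and the corruption continues.
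3. **Corrupted data can be used repeatedly.** The same corrupted mini-batches can outvote one group of clean data after another. For this reason, least absolute deviations tolerates no constant corruption ratio, even when it is told the change points (Proposition 10).

We give two algorithms. Windowed Robust Cancellation (*WRC*) fits a whole trajectory to a window of mini-batches. When some mini-batches block its progress, it discards weight from them, and essentially half of the discarded weight or more is corrupted. Online Robust Tracking (*ORT*) applies *WRC* to shrinking windows that approach the present. The contributions are as follows.

- **Tracking from mini-batches much smaller than the dimension.** For Gaussian covariates and response corruption, a batch size of $k$ times a polylogarithm of $pmR/\sigma$ suffices. Any fraction below $1/2$ of every suffix of the stream may be corrupted mini-batches (Theorem 7).
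- **Handling arbitrarily placed corruption.** With only total budgets, the error bound fails at no more than about two time steps per corrupted mini-batch, plus one per $k$ coordinate changes (Corollary 8).
- **Proving matching limits.** For guarantees that are uniform over streams, we give lower bounds on the threshold, the batch size and the noise amplification (Theorem 9).

Section II discusses earlier work and Section III states the problem. Section IV describes the algorithms, Section V proves their guarantees, Section VI proves the limits, and Section VII concludes.

## II. Related Work

**Robust regression with fixed coefficients.** Hard thresholding [2] and $\ell_1$ regression [3], [4] tolerate a constant fraction of adversarial responses. Online and streaming methods appear in [1], [5]–[7], and regression from small untrusted batches in [8]. All of these results estimate a fixed parameter. Robust Kalman filtering [9] allows a moving state, but it assumes stochastic dynamics and randomly located corruption.

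**Tracking and online decoding.** Dynamic compressed sensing recovers signals with slowly changing support [10] or sparse increments [11]. It does not treat adversarial mini-batches. Conditions on every suffix of a stream come from tree codes [12], [13]. Explicit asymptotically good tree codes were found recently [14], [15], with efficient decoding in [15]. The closest work over the reals is by Schulman and Srivastava [16], who decode a lower-triangular Gaussian encoding by linear programming.

In these codes, a sender designs each measurement as a function of the whole history. Here each measurement is an independent Gaussian projection of the current vector alone, and the locations of the changes are unknown. We know of no earlier polynomial-time guarantee in this setting with a constant fraction of corrupted mini-batches and a batch size nearly linear in $k$.

**Borrowed ideas.** Discarding conflicting data in balanced amounts is the idea of the Boyer–Moore vote [17] and of filtering in robust statistics [18], [19]. Rounds of hinge-loss minimization and outlier removal at a shrinking radius appear in [20]. We also use trimmed residuals [2], Maurey's sparsification [21], the link between Haar bases and dyadic partitions [22], and geometric blocks counted back from the present [16]. The new step is to combine a norm-preserving extension of trajectories (Lemma 3) with cancellation by dual weights (Lemma 4).

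## III. Problem Formulation

Mini-batch $i\in\{1,\dots,m\}$ consists of $X_i\in\mathbb R^{n\times p}$ and

$$y_i=X_i\beta_i+u_i+\xi_i .$$

All entries of the matrices $X_i$ are independent $N(0,1)$ variables. The vector $u_i$ is the corruption and $\xi_i$ is dense noise. We write $\|\cdot\|$ for the Euclidean norm. On $\mathbb R^n$ we use $\langle x,x'\rangle_n=\langle x,x'\rangle/n$ and $\|x\|_n=\|x\|/\sqrt n$.

Fix $\epsilon\in(0,1/2)$ and put

$$\theta=\epsilon/64,\qquad \gamma=(\theta/8)^4/3,\qquad C_0=4/(\theta\sqrt\epsilon).$$

A mini-batch is **$\nu$-good** if $\|u_i\|_0\le\gamma n$ and $\|\xi_i\|_n\le\nu$. Otherwise it is **$\nu$-bad**. Thus a good mini-batch may still contain a small constant fraction of arbitrary responses.

Set $\beta_0=0$. The number of **changes** at step $i$ is $\|\beta_i-\beta_{i-1}\|_0$.

**Definition 1 (Admissible Stream).** Let $k\ge1$ be an integer and let $0<\sigma\le R$. A stream is admissible if $\|\beta_i\|_\infty\le R$ for all $i$ and, for every $\ell\le m$, its last $\ell$ steps contain at most $(1/2-\epsilon)\ell$ $\sigma$-bad mini-batches and at most $k\ell$ changes.

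The task is to estimate $\beta_m$ from the data and $k,\epsilon,R,\sigma$. The algorithm is not told the corruption ratio of any mini-batch or the location of any change.

In general, $\beta_i,u_i,\xi_i$ may depend on all covariates, including future ones. We call the adversary **non-anticipating** if, for every $i$, the family $(X_j,\beta_j,u_j,\xi_j)_{j\le i}$ is independent of $(X_j)_{j>i}$.

## IV. Methodology

### A. Trajectories and Trimmed Residuals

Consider a window of $\ell$ mini-batches indexed by $[\ell]$, where $\ell$ is a power of two. A **trajectory** is a sequence $b=(b_1,\dots,b_\ell)$ of vectors in $\mathbb R^p$.

The orthonormal Haar basis of $\mathbb R^\ell$ consists of a constant vector and one vector for each dyadic interval of length at least two. An **atom** is a trajectory that equals a Haar vector in one coordinate and is zero in the others. The atoms form an orthonormal basis of the trajectories. The **ancestors** of an atom are the constant atom and the atoms of larger dyadic intervals containing its interval, all in the same coordinate. An atom and its ancestors number at most $L=1+\log_2\ell$.

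**Definition 2 (Closed Set).** A set $S$ of atoms is closed if it contains the ancestors of its members. Its span is denoted by $V_S$.

For each coordinate that occurs in a closed set $S$, the atoms split $[\ell]$ into dyadic intervals, which we call **cells**. There are $|S|$ cells in total. The space $V_S$ consists of the trajectories that are constant on each cell and zero in all other coordinates.

A trajectory with at most $s$ changes, counted from $b_0=0$, lies in $V_S$ for a closed $S$ with $|S|\le Ls$. To see this, take for each change the constant atom of its coordinate and the atoms whose intervals contain both sides of the change.

**Definition 3 (Trimmed Residual).** For $r\in\mathbb R^n$, let $\mathcal H(r)$ be $r$ with its $\lfloor\gamma n\rfloor$ largest entries in magnitude set to zero. Put $\rho(r)=\|\mathcal H(r)\|_n$.

The number $\rho(r)$ is the distance from $r$ to the $\lfloor\gamma n\rfloor$-sparse vectors. Hence, for all $x$,

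$$\rho(r-x)\le\|\mathcal H(r)-x\|_n. \tag{1}$$

### B. Windowed Robust Cancellation

*WRC* receives an integer bound $s\ge1$ on the number of changes, a bound $B>0$ on $\max_i\|\beta_i\|$, and a noise bound $\nu>0$. Its parameters are

$$N=\lceil4\theta^{-2}\ln(1+2B/\nu)\rceil,\qquad \delta=\theta/N,\qquad D=\sqrt{Ls\ell},$$

$$M=\lceil5Ls/(\theta^2\delta)\rceil,\qquad K=Ls+NLM .$$

It maintains a closed set $S$, a trajectory $b\in V_S$, weights $w_i\in[0,1]$ and a radius $\mu$. Every mini-batch of positive weight satisfies $\rho(y_i-X_ib_i)\le\mu$.

**Definition 4 (Cancellation Game).** Given this state, let

$$z_i=\mathcal H(y_i-X_ib_i),\qquad A=\{i: w_i>0,\ \|z_i\|_n\ge(1-\theta)\mu\},$$

$$\mathcal K=\Big\{g:\ \max_i\|g_i\|\le1,\ \sum_{\text{atoms }\phi\notin S}|\langle g,\phi\rangle|\le D\Big\}.$$

One player chooses $g\in\mathcal K$. The other chooses $\pi$ with $0\le\pi_i\le w_i$ on $A$ and $\pi_i=0$ elsewhere. The payoff is

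$$F(g,\pi)=\sum_i\pi_i\big(3\theta-f_i(g)\big),\qquad f_i(g)=\langle z_i,X_ig_i\rangle_n/\mu .$$

A pair $(g,\pi)$ **solves** the game if

$$\max_{\pi'}F(g,\pi')-\min_{g'}F(g',\pi)\le\theta\delta\ell. \tag{2}$$

The direction $g$ tries to reduce all the large residuals at once, and $\pi$ marks the mini-batches that prevent this. The game is bilinear with second-order cone constraints, so it can be solved in polynomial time.

**Sparsification.** Define the Euclidean norm $\|g\|_X^2=\sum_i(\|g_i\|^2+\|X_ig_i\|_n^2)$. Write $g=g^S+g^\perp$, where $g^S$ is the orthogonal projection onto $V_S$ in the ordinary inner product. Then $g^\perp$ lies in the convex hull of the points $\pm D\phi$, with $\phi$ an atom.

Choose $Z_1,\dots,Z_M$ among these points in turn, each time minimizing the $X$-norm of the partial sum $\sum_j(Z_j-g^\perp)$. Put $\tilde g=g^S+M^{-1}\sum_jZ_j$.

> **Algorithm 1: WRC**
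>
> 1. Set $b=0$, $S=\emptyset$, $\mu=2B+\nu$. Set $w_i=1$ if $\rho(y_i)\le\mu$, and $w_i=0$ otherwise.
> 2. While $\mu\ge\nu/\theta$, repeat Lines 3–7.
> 3. Solve the cancellation game, obtaining $(g,\pi)$.
> 4. Set $w\leftarrow w-\pi$.
> 5. Compute $\tilde g$. Add the atoms of $Z_1,\dots,Z_M$ and their ancestors to $S$.
> 6. Set $b\leftarrow b+(\theta\mu/2)\tilde g$, and then $\mu\leftarrow(1-\theta^2/4)\mu$.
> 7. Set $w_i\leftarrow0$ whenever $\rho(y_i-X_ib_i)>\mu$.
> 8. Return the coordinatewise $w$-weighted median $\hat c$ of $b_1,\dots,b_\ell$, or $0$ if $w=0$.

There are at most $N$ rounds, so $|S|\le NLM$ throughout.

### C. Online Robust Tracking

*WRC* estimates the coordinates that stay constant in its window. Few coordinates remain after that, so a shorter and more recent window can handle them.

Fix $\alpha\in(0,1/2]$, and let $q$ be the least power of two with $q^\alpha\ge64C_0/\sqrt\theta$. Let $J$ be the largest integer with $1+q+\dots+q^J\le m$. Going backwards from the present, cut out consecutive disjoint windows $W_0=\{m\},W_1,\dots,W_J$ of lengths $\ell_j=q^j$.

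> **Algorithm 2: ORT**
>
> 1. Set $c^{J+1}=0$.
> 2. For $j=J,\dots,0$, perform Lines 3–4.
> 3. Run *WRC* on $(X_i,\ y_i-X_ic^{j+1})_{i\in W_j}$ with $s=2kq\ell_j$, $B=2R\sqrt p$ and $\nu=\nu_j:=2\sigma q^{\alpha(J-j)}$. Call its output $\hat c$.
> 4. Let $c^j$ be $c^{j+1}+\hat c$ with each coordinate clipped to $[-R,R]$.
> 5. Return $\hat\beta=c^0$.

## V. Theoretical Recovery Analysis

The guarantees for *WRC* and *ORT* are Theorems 6 and 7. We first isolate the property of the covariates that *WRC* needs.

For a unit vector $v$, define the distortion

$$\Delta_i(v)=\max\Big\{\big|\|X_iv\|_n-1\big|,\ \max_{|T|\le\gamma n}\|(X_iv)_T\|_n\Big\},$$

where $x_T$ is $x$ with the entries outside $T$ set to zero. For other vectors, put $\Delta_i(v)=\Delta_i(v/\|v\|)$ and $\Delta_i(0)=0$. Mini-batch $i$ is **typical** for a trajectory $h$ if $\Delta_i(h_i)\le\theta$.

**Definition 5 (Trajectory Isometry Property).** A window has this property, abbreviated TIP, if every column of every $X_i$ has $\|\cdot\|_n$-norm at most $2$, and

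$$\sum_{i=1}^{\ell}\big(\Delta_i(h_i)-\theta/2\big)_+\le\theta\delta\ell/2 \tag{3}$$

for all closed $S$ with $|S|\le K$ and all $h\in V_S$.

By (3), at most $\delta\ell$ mini-batches are atypical for any such $h$.

We use two standard facts [23].

- **(G1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(G2)** For a standard Gaussian $a\times a'$ matrix with $a\ge a'$, each of the events $s_{\max}>\sqrt a+\sqrt{a'}+x$ and $s_{\min}<\sqrt a-\sqrt{a'}-x$ has probability at most $e^{-x^2/2}$.

**Lemma 1.** *There is an absolute constant $C$ such that, if*

$$n\ge C\theta^{-2}\delta^{-1}(1+K/\ell)\ln\big(p\ell/(\theta\delta)\big),$$

*then a Gaussian window has TIP with probability at least $1-2e^{-n\theta^2\delta/32}$.*

*Proof.* By (G1), the column bound fails with probability at most $p\ell e^{-n/2}$. When it holds, each $\Delta_i$ is $2\sqrt p$-Lipschitz on the unit sphere.

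*A fixed trajectory.* For a unit vector $v$, the vector $\zeta=X_iv$ is standard Gaussian, and $\Delta_i(v)$ is an $n^{-1/2}$-Lipschitz function of $\zeta$. Cauchy–Schwarz gives $\|\zeta_T\|_n^4\le\gamma n^{-1}\sum_j\zeta_j^4$ for $|T|\le\gamma n$. Therefore

$$\mathbb E\Delta_i(v)\le\sqrt{2/n}+(3\gamma)^{1/4}\le\theta/4 .$$

Let $Y_i=(\Delta_i(h_i)-\theta/2)_+$. By (G1),

$$\Pr(Y_i>x)\le e^{-n(\theta/4+x)^2/2}\le e^{-n\theta x/2},$$

so $\mathbb Ee^{n\theta Y_i/4}\le2$. For fixed $h$ the $Y_i$ are independent, which gives

$$\Pr\Big(\sum_iY_i>\theta\delta\ell/4\Big)\le2^\ell e^{-n\theta^2\delta\ell/16}. \tag{4}$$

*A net for the directions.* The norms $\|h_i\|$ may differ enormously, so we need a net that approximates all the directions $h_i/\|h_i\|$ at once. Let $\eta=\theta\delta/(32\sqrt p)$. Let $Q$ be the least integer with $(1+\eta)^{-Q}\le\eta/\sqrt p$.

A trajectory $h\in V_S$ is given by $d=|S|\le p\ell$ cell values. Round each nonzero magnitude down to a power of $1+\eta$, obtaining $h'$. Then $\|h_i'-h_i\|\le\eta\|h_i\|$.

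Next, sort the distinct exponents, shorten every gap larger than $Q$ to $Q$, and shift the smallest exponent to zero. Keep all signs, and call the result $h''$. There are at most $(2dQ+3)^d$ possibilities for $h''$.

If $h_i=0$, then $h_i''=0$. Otherwise, divide $h_i'$ and $h_i''$ by their respective largest magnitudes. An entry whose exponent was less than $Q$ below the largest now has the same value in both vectors. Every other entry has the same sign and magnitude at most $\eta/\sqrt p$ in both. The two rescaled vectors are thus within $\eta$ of each other and have norm at least one.

For nonzero $x,x'$, the unit vectors in their directions are within $2\|x-x'\|/\|x\|$ of each other. Hence the directions of $h_i$ and $h_i''$ are within $4\eta$, and

$$|\Delta_i(h_i)-\Delta_i(h_i'')|\le8\eta\sqrt p=\theta\delta/4 .$$

There are at most $(p\ell+1)^K$ choices of $S$. The net therefore has size $\exp(O(K\ln(p\ell/(\theta\delta))))$. A union bound in (4) proves (3) with the stated probability. ∎

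**Lemma 2.** *Let mini-batch $i$ be $\nu$-good, let $\Delta_i(v)\le\theta$, and put $r=X_iv+u_i+\xi_i$. Then*

$$\|\mathcal H(r)-X_iv\|_n\le3\theta\|v\|+4\nu\qquad\text{and}\qquad\|v\|\le\frac{\rho(r)+4\nu}{1-4\theta}.$$

*Proof.* Let $x=X_iv+\xi_i$ and $\tau=\theta\|v\|+\nu$. The restriction of $x$ to any set of at most $\gamma n$ entries has $\|\cdot\|_n$-norm at most $\tau$.

Let $T$ be the set trimmed from $r$, and let $U$ be the support of $u_i$. We have $|U\setminus T|\le|T\setminus U|$, and $T$ holds the largest entries of $r$. Thus

$$\|r_{U\setminus T}\|_n\le\|r_{T\setminus U}\|_n=\|x_{T\setminus U}\|_n\le\tau .$$

Since $\mathcal H(r)-x=r_{U\setminus T}-x_{U\setminus T}-x_T$, we obtain $\|\mathcal H(r)-x\|_n\le3\tau$. This gives the first claim. The second follows from the first and $\|X_iv\|_n\ge(1-\theta)\|v\|$. ∎

On bad mini-batches, the fit may be very far from the truth. The next lemma replaces the error there by something small, without increasing the maximum norm and without using new atoms.

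**Lemma 3.** *Let $S$ be closed, $h\in V_S$ and $G\subseteq[\ell]$. Suppose $\|h_i\|\le\lambda$ for all $i\in G$, where $\lambda\geq 0$. Then some $\bar h\in V_S$ agrees with $h$ on $G$ and satisfies $\|\bar h_i\|\le\lambda$ for all $i\in[\ell]$.*

*Proof.* Set to zero the value of every cell that misses $G$. The result $\bar h$ lies in $V_S$ and agrees with $h$ on $G$. If $G$ is empty, then $\bar h=0$.

Otherwise, fix $i$. Let $I$ be the smallest dyadic interval that contains $i$ and meets $G$, and pick $i'\in I\cap G$. Dyadic intervals containing $i$ are nested, so every surviving cell that contains $i$ also contains $i'$. Each nonzero entry of $\bar h_i$ therefore equals the same entry of $h_{i'}$. Hence $\|\bar h_i\|\le\|h_{i'}\|\le\lambda$. ∎

For the next three results, we make the following **window assumptions**: the window has TIP, and its true trajectory $\beta$ has at most $s$ changes and satisfies $\max_i\|\beta_i\|\le B$.

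Fix a closed $S^*$ with $\beta\in V_{S^*}$ and $|S^*|\le Ls$. At all times, $S\cup S^*$ is closed and has size at most $K$. Good and bad now mean $\nu$-good and $\nu$-bad. We write $\pi(E)=\sum_{i\in E}\pi_i$ and $|\pi|=\pi([\ell])$, and likewise for $w$.

**Lemma 4.** *Under the window assumptions, every round satisfies*

$$\pi(\mathrm{good})-\pi(\mathrm{bad})\le22\theta|\pi|+3\delta\ell .$$

*Proof.* Let $h=\beta-b\in V_{S\cup S^*}$ at the start of the round. Let $G$ be the set of good mini-batches that have positive weight and are typical for $h$. We have $\nu\le\theta\mu$ and $\theta\le1/128$. For $i\in G$, Lemma 2 therefore gives

$$\|h_i\|\le(1+9\theta)\mu,\qquad\|z_i-X_ih_i\|_n\le8\theta\mu .$$

Take $\bar h$ from Lemma 3 and put $g^*=\bar h/((1+9\theta)\mu)$. Then $\max_i\|g_i^*\|\le1$. Outside $S$, the trajectory $g^*$ has at most $Ls$ nonzero atom coefficients, and their squares sum to at most $\ell$. Their absolute values thus sum to at most $D$, so $g^*\in\mathcal K$.

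Taking $\pi'=0$ and $g'=g^*$ in (2) gives

$$\sum_i\pi_if_i(g^*)\le3\theta|\pi|+\theta\delta\ell. \tag{5}$$

For $i\in A\cap G$,

$$f_i(g^*)\ge\frac{(1-\theta)^2-8\theta}{1+9\theta}\ge1-19\theta .$$

For $i\in A\setminus G$, the bound $\|z_i\|_n\le\mu$ gives

$$f_i(g^*)\ge-\|X_ig_i^*\|_n\ge-(1+\theta)-\big(\Delta_i(g_i^*)-\theta/2\big)_+ .$$

Substitute both bounds in (5), and apply (3) to $g^*$. This yields

$$\pi(G)-\pi(G^c)\le22\theta|\pi|+\delta\ell .$$

At most $\delta\ell$ good mini-batches of positive weight lie outside $G$. Counting them as good increases the left side by at most $2\delta\ell$. ∎

**Lemma 5.** *Under the window assumptions, Line 7 removes weight at most $3\delta\ell$ in each round.*

*Proof.* We identify three exceptional sets.

First, (2) implies $\sum_{i\in A}(w_i-\pi_i)(3\theta-f_i(g))_+\le\theta\delta\ell$, where $w$ is the weight before Line 4. After Line 4, the set $\{i\in A:f_i(g)<2\theta\}$ thus has weight at most $\delta\ell$.

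Second, the column bound gives $\|\phi\|_X^2\le5$ for every atom. Let $Z$ be a random point of $\{\pm D\phi\}$ with mean $g^\perp$. For every trajectory $x$,

$$\mathbb E\|x+Z-g^\perp\|_X^2\le\|x\|_X^2+5D^2 .$$

The greedy choice does at least as well, so $\|\tilde g-g\|_X^2\le5D^2/M\le\theta^2\delta\ell$. All but $\delta\ell$ indices therefore satisfy both $\|\tilde g_i-g_i\|\le\theta$ and $\|X_i(\tilde g_i-g_i)\|_n\le\theta$.

Third, $\tilde g$ lies in the span of the enlarged set $S$. Hence at most $\delta\ell$ indices are atypical for $\tilde g$.

Let $i$ have positive weight and lie outside these three sets. Then $\|X_i\tilde g_i\|_n\le(1+\theta)^2\le\sqrt2$. By (1), its new trimmed residual norm $\rho'$ is at most $\|z_i-(\theta\mu/2)X_i\tilde g_i\|_n$, where $\mu$ is the old radius.

- If $i\in A$, then $f_i(\tilde g)\ge\theta$, and so $\rho'^2\le(1-\theta^2+\theta^2/2)\mu^2$.
- If $i\notin A$, then $\rho'\le(1-\theta+\theta/\sqrt2)\mu$.

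In both cases $\rho'\le(1-\theta^2/4)\mu$, so Line 7 keeps $i$. ∎

**Theorem 6 (WRC Recovery Property).** *Under the window assumptions, suppose at most $(1-\epsilon)\ell/2$ mini-batches are bad. Let $U$ be the set of coordinates in which $\beta_1,\dots,\beta_\ell$ all agree. Then*

$$\|(\hat c-\beta_\ell)_U\|\le C_0\nu,\qquad\|\hat c\|_0\le NLM .$$

*Proof.* We follow the lead $w(\mathrm{good})-w(\mathrm{bad})$. With all weights equal to one, it is at least $\epsilon\ell$.

A good mini-batch that is typical for $\beta$ has $\rho(y_i)\le(1+\theta)B+\nu$. Line 1 therefore lowers the lead by at most $\delta\ell$. The values $|\pi|$ sum to at most $\ell$ over all rounds. By Lemmas 4 and 5, the rounds lower the lead by at most $22\theta\ell+6N\delta\ell=28\theta\ell$.

At the end, let $G$ be the set of good mini-batches that have positive weight and are typical for $\beta-b$. Passing from the good mini-batches to $G$ costs at most $2\delta\ell$. Since $\delta\le\theta$,

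$$w(G)-w(G^c)\ge(\epsilon-31\theta)\ell\ge\epsilon\ell/2 .$$

The final radius is below $\nu/\theta$, so Lemma 2 gives $\|\beta_i-b_i\|\le2\nu/\theta$ for $i\in G$.

Fix $a\in U$. By the definition of a weighted median, at least half of the weight lies on indices with $|b_{i,a}-\beta_{\ell,a}|\ge|\hat c_a-\beta_{\ell,a}|$. Of this weight, at least $|w|/2-w(G^c)\ge\epsilon\ell/4$ lies in $G$. Summing over $a\in U$ gives

$$\frac{\epsilon\ell}4\|(\hat c-\beta_\ell)_U\|^2\le\sum_{i\in G}w_i\|b_i-\beta_i\|^2\le\ell\,(2\nu/\theta)^2 .$$

This is the first claim. The second holds because $b$ vanishes in every coordinate that does not occur in $S$. ∎

**Theorem 7 (ORT Recovery Property).** *Fix $\epsilon\in(0,1/2)$ and $\alpha\in(0,1/2]$. There is a constant $C=C(\epsilon,\alpha)$ for which the following holds. Let the covariates be standard Gaussian, and suppose*

$$n\ge Ck\Lambda^7,\qquad\Lambda=\ln(3pmR/\sigma).$$

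*Then ORT runs in polynomial time and has these guarantees.*

*(a) If $\alpha=1/2$, then with probability at least $1-e^{-\sqrt n}$ over the covariates, every admissible stream satisfies*

$$\|\hat\beta-\beta_m\|\le4C_0\,\sigma\sqrt m .$$

*(b) Against a non-anticipating adversary, the probability that the stream is admissible and $\|\hat\beta-\beta_m\|>4C_0\,\sigma m^\alpha$ is at most $e^{-\sqrt n}$.*

*Proof.* Implied constants depend only on $\epsilon$ and $\alpha$. In every window, $L$, $N$ and $1/\delta$ are $O(\Lambda)$. The parameter $K$ of window $j$ is therefore $K_j=O(k\Lambda^4\ell_j)$. Also $J\le\Lambda$. The running time is thus polynomial. By Lemma 1, each window fails TIP with probability at most $2e^{-\Omega(n/\Lambda)}$.

*The inherited error.* Let $t_j$ be the last index of $W_j$, and let $U_j$ be the set of coordinates that are constant on $W_j$. Define

$$v^j=(\beta_{t_j}-c^j)_{U_j},\qquad v^{J+1}=0 .$$

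We prove by downward induction that

$$\|v^j\|\le2C_0\nu_j. \tag{6}$$

Since $U_0=[p]$ and $\nu_0\le2\sigma m^\alpha$, the case $j=0$ proves the theorem.

For $i\in W_j$, write the input of *WRC* as

$$y_i-X_ic^{j+1}=X_i\beta_i'+u_i+(\xi_i+X_iv^{j+1}),\qquad\beta_i'=\beta_i-c^{j+1}-v^{j+1}.$$

For $j<J$, the vector $c^{j+1}+v^{j+1}$ equals $\beta_{t_{j+1}}$ on $U_{j+1}$ and equals $c^{j+1}$ elsewhere. For $j=J$ it is zero. In both cases it lies in $[-R,R]^p$, so $\|\beta_i'\|\le B$.

For $j<J$, the number of changes of $\beta'$, counted from zero, is at most the number of changes of $\beta$ in $W_{j+1}\cup W_j$. By admissibility this is at most $k(1+\dots+q^{j+1})\le2kq\ell_j$. For $j=J$, it is at most $km\le2kq\ell_J$. The window assumptions therefore hold.

*The induction step.* We show below that

$$\Big(\frac1{\ell_j}\sum_{i\in W_j}\|X_iv^{j+1}\|_n^2\Big)^{1/2}\le\frac{\sqrt\theta}2\,\nu_j. \tag{7}$$

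Given (7), at most $\theta\ell_j$ indices have $\|X_iv^{j+1}\|_n>\nu_j/2$. Every other $\sigma$-good mini-batch is $\nu_j$-good for the shifted problem. The fraction of bad mini-batches in that problem is thus at most

$$(1/2-\epsilon)\frac q{q-1}+\theta\le\frac{1-\epsilon}2 .$$

Theorem 6 applies. Clipping does not increase the error in any coordinate, so

$$\|v^j\|\le C_0\nu_j+\|v^{j+1}\|\le C_0\nu_j+2C_0q^{-\alpha}\nu_j\le2C_0\nu_j .$$

It remains to prove (7), which is trivial for $j=J$.

*Proof of (7) in case (b).* The vector $v^{j+1}$ is independent of the covariates in $W_j$. By (G1), except with probability $e^{-n/2}$, the left side of (7) is at most $2\|v^{j+1}\|$. By induction this is at most $4C_0q^{-\alpha}\nu_j$, which suffices by the choice of $q$.

*Proof of (7) in case (a).* Write $v^{j+1}=\sum_{r=j+1}^Jd^r$, where $d^r=v^r-v^{r+1}$. By induction, $\|d^r\|\le4C_0\nu_r$.

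For $r<J$, a coordinate of $d^r$ can be nonzero only if $c^r$ and $c^{r+1}$ differ there, or if it changes during $W_{r+1}\cup W_r$. For $r=J$, it must lie in the support of $c^J$ or of $\beta_{t_J}$. In both cases $d^r$ is $K_r$-sparse.

Stack the matrices of $W_j$. Apply (G2) with $x=\sqrt{n\ell_j}+\sqrt{2K_r\ln p}$ to every set of $\min(K_r,p)$ columns. Except with probability $e^{-n/2}$, all $K_r$-sparse vectors $d$ satisfy

$$\Big(\frac1{\ell_j}\sum_{i\in W_j}\|X_id\|_n^2\Big)^{1/2}\le\big(2+\omega q^{(r-j)/2}\big)\|d\|,\qquad\omega=O\big(\sqrt{k\Lambda^5/n}\big).$$

This event depends only on the covariates. Since $\nu_r=q^{-(r-j)/2}\nu_j$, the left side of (7) is at most

$$4C_0\nu_j\sum_{r=j+1}^J\big(2q^{-(r-j)/2}+\omega\big)\le16C_0q^{-1/2}\nu_j+4C_0\omega J\nu_j .$$

The first term is at most $\sqrt\theta\,\nu_j/4$ by the choice of $q$. So is the second when $C$ is large, because $J\le\Lambda$.

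In either case, the total failure probability is at most

$$2(J+1)e^{-\Omega(n/\Lambda)}+J^2e^{-n/2}\le e^{-\sqrt n}. \qquad ∎$$

When there is no dense noise, $\sigma$ is simply an accuracy parameter. If the coefficients are also integers, then running case (a) with $\sigma=1/(9C_0\sqrt m)$ and rounding recovers $\beta_m$ exactly.

**Corollary 8 (Arbitrarily Placed Corruption).** *Consider $T$ Gaussian mini-batches with $\|\beta_i\|_\infty\le R$. Suppose they contain $N_{\rm bad}$ $\sigma$-bad mini-batches and $N_{\rm chg}$ changes, placed arbitrarily. At each time $t$, run ORT with parameter $2k$ on the last $\min(t,\lceil p/k\rceil)$ mini-batches. Take $\alpha=1/2$, or any $\alpha\in(0,1/2]$ if the adversary is non-anticipating.*

*If $n\ge C'(\epsilon,\alpha)\,k\ln^7(3pR/\sigma)$, then with probability at least $1-Te^{-\sqrt n}$, the error is at most $4C_0\sigma\lceil p/k\rceil^\alpha$ at all but at most*

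$$\frac{N_{\rm bad}}{1/2-\epsilon}+\frac{N_{\rm chg}}k$$

*time steps.*

*Proof.* Suppose the first $t$ mini-batches form an admissible stream with parameter $k$. If the stream is truncated, counting its first retained vector from zero adds at most $p\le k\lceil p/k\rceil$ changes. This affects only the longest suffix. The retained stream is therefore admissible with parameter $2k$, and Theorem 7 applies.

To count the other times, take the latest one and an interval ending there that violates Definition 1. Repeat with the latest such time before that interval, and so on. The resulting intervals are disjoint and cover all the inadmissible times. Each has length less than either its number of bad mini-batches divided by $1/2-\epsilon$, or its number of changes divided by $k$. Summing the lengths gives the bound. ∎

## VI. Limits of Recovery

The first result concerns guarantees that hold for all admissible streams, as in Theorem 7(a). It applies to every estimator, whatever its running time.

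**Theorem 9 (Lower Bounds).** *In each case below, two admissible streams produce identical data, and every estimate has at least the stated error on one of them.*

*(a) If Definition 1 is relaxed to $\epsilon=0$ and $n<\min(p,km)$, the error is at least $R$. This holds for any covariates and without noise.*

*(b) If $n<k\le p$, the error is at least $R$. This holds for any covariates and without noise or corruption.*

*(c) Let $d=k(m-1)$, and suppose $16n\le d<p$ and $R\ge\sigma\sqrt{d/n}$. With probability at least $1-(m+1)e^{-n/2}$ over Gaussian covariates, the error is at least $\sigma\sqrt{d/n}/16$. This holds without corruption.*

*Proof.* For (a) and (b), choose $v\in\ker X_m$ supported on $n+1$ coordinates, with $\|v\|_\infty=R$.

(a) Let $\beta$ switch on the coordinates of $v$, at most $k$ per step, so that $\beta_m=v$. Report $y_i=(-1)^iX_i\beta_i$. The last mini-batch is clean for both $\beta$ and $-\beta$, and the earlier ones alternate between the two. For either trajectory, the last $\ell$ mini-batches contain at most $\lceil(\ell-1)/2\rceil\le\ell/2$ bad ones. The final vectors are at least $2R$ apart.

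(b) Take $\beta_i=0$ for $i<m$ and $\beta_m=\pm v$.

(c) Let $\lambda=\sigma\sqrt{d/n}/8$, and let $\mathbf e_1$ be the first coordinate vector. By (G1) and (G2), except with probability $2e^{-n/2}$, we have $\|X_m\mathbf e_1\|\le2\sqrt n$, and columns $2,\dots,d+1$ of $X_m$ have smallest singular value at least $\sqrt d/2$.

Let $v$ be the minimum-norm vector on those coordinates with $X_mv=-\lambda X_m\mathbf e_1$. Then $\|v\|\le4\lambda\sqrt{n/d}=\sigma/2$. Switch on the coordinates of $v$ during steps $1,\dots,m-1$, and put $\beta_m=v+\lambda\mathbf e_1$.

For $i<m$, the vector $\beta_i$ is independent of $X_i$. Hence $\|X_i\beta_i\|_n\le\sigma$ except with probability $e^{-n/2}$. Also $X_m\beta_m=0$. The noise $\xi_i=-X_i\beta_i$ makes all responses zero, as they are for the zero trajectory. The final vectors are at least $\lambda$ apart. ∎

At the smallest batch size allowed by Theorem 7, the bound in (c) is $\Omega_\epsilon(\sigma\sqrt m/\Lambda^{7/2})$. The factor $\sqrt m$ is therefore necessary for a uniform guarantee in this range, up to logarithms.

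The second result shows why the usual convex estimator does not replace cancellation.

**Proposition 10 (Failure of Least Absolute Deviations).** *Consider minimizing $\sum_i\|y_i-X_ib_i\|_1$ over all trajectories with the true change points. For every $\kappa>0$ there is a noiseless instance with $k=2$, in which every suffix has at most a fraction $\kappa$ of bad mini-batches, with the following property. With probability tending to one as $n\to\infty$, the adversary can make the final error arbitrarily large.*

*Proof.* Take $Q=2\lceil\sqrt p\rceil$ bad mini-batches followed by $p$ clean ones, with $p$ so large that $Q/(Q+p)\le\kappa$. Let all coordinates of $\beta_1$ be nonzero. Let coordinate $a<p$ change once more, at step $Q+a+1$. In the bad mini-batches, report $y_i=X_i(\beta_i+z)$, where $z_a=4^{-a}$.

Let $h_a$ and $h_a'$ be the errors in coordinate $a$ before and after its later change. After normalization, the objective converges pointwise in probability to

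$$Q\|h-z\|+\sum_{a=1}^p\big(\|h'_{<a}\|^2+\|h_{\ge a}\|^2\big)^{1/2}.$$

Any minimizer of this function has $h'=0$. At $z$, every partial derivative of the convex function $\sum_a\|h_{\ge a}\|$ lies in $[0,4/3]$. Its gradient thus has norm less than $Q$, so the unique minimizer is $(h,h')=(z,0)$.

By convexity, the empirical minimizers converge to this point, whose final error is $z_p\ne0$. Scaling $z$ scales the empirical minimizers by the same factor. ∎

## VII. Conclusion

For Gaussian covariates, changing regression coefficients can be tracked in polynomial time from mini-batches of size nearly linear in the rate of change. Almost half of the mini-batches in every suffix may have arbitrary responses. The proof rests on a norm-preserving extension, which lets each conflict be charged to corrupted weight that is then never used again.

The result is theoretical, and its constants are large. The batch size depends on $\log(R/\sigma)$, so exact recovery of arbitrary real coefficients remains open. The ratio $\gamma$ tolerated inside a good mini-batch is a small constant. The online algorithm stores $\lceil p/k\rceil$ mini-batches and needs to know $k,\epsilon,R,\sigma$.

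## References

[1] X. Zhang, L. Zhao, A. P. Boedihardjo, C.-T. Lu. Online and distributed robust regressions under adversarial data corruption. arXiv:1710.00904, 2017.

[2] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NeurIPS, 2015.

[3] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.

[4] S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

[5] J. Feng, H. Xu, S. Mannor. Outlier robust online learning. arXiv:1701.00251, 2017.

[6] S. Pesme, N. Flammarion. Online robust regression via SGD on the l1 loss. arXiv:2007.00399, 2020.

[7] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399, 2022.

[8] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. ICML, 2023.

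[9] S. Chen, F. Koehler, A. Moitra, M. Yau. Kalman filtering with adversarial corruptions. STOC, 2022.

[10] N. Vaswani, W. Lu. Modified-CS: Modifying compressive sensing for problems with partially known support. IEEE Trans. Signal Processing, 2010.

[11] D. Ba, B. Babadi, P. Purdon, E. Brown. Exact and stable recovery of sequences of signals with sparse increments via differential ℓ1-minimization. NeurIPS, 2012.

[12] L. J. Schulman. Coding for interactive communication. IEEE Trans. Information Theory, 1996.

[13] M. Franklin, R. Gelles, R. Ostrovsky, L. J. Schulman. Optimal coding for streaming authentication and interactive communication. IEEE Trans. Information Theory, 2015.

[14] S. Dittmer, R. Ostrovsky. Explicit O(1) tree code. arXiv:2611.35200, 2026.

[15] H. Wang. Explicit asymptotically good linear tree codes with efficient decoding. arXiv:2612.00857, 2026.

[16] L. J. Schulman, P. Srivastava. Online codes for analog signals. arXiv:1707.05199, 2017.

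[17] R. S. Boyer, J S. Moore. MJRTY: A fast majority vote algorithm. In *Automated Reasoning*, 1991.

[18] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[19] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[20] P. Awasthi, M.-F. Balcan, P. M. Long. The power of localization for efficiently learning linear separators with noise. J. ACM, 2017.

[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.

[22] D. L. Donoho. CART and best-ortho-basis: A connection. Annals of Statistics, 1997.

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
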